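# Exact Minimax Regret for Adaptive Passive-Aggressive Regression with Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Passive-Aggressive regression with side information has a threshold that must be tuned online against non-convex losses. Shi, Ying, and Palomar (2024) state a regret bound of $2G\sqrt{D^3T/\nu}$ for thresholds in $[\nu,D]$ and derivatives bounded by $G$. We show that no deterministic rule that fixes the threshold before the round, theirs included, has sublinear regret. We then solve the problem exactly under either of two repairs: reading the current residual, or randomizing. In both cases the minimax regret at every horizon is $\frac12G(D-\nu)\mathbb E|S_T|\sim G(D-\nu)\sqrt{T/(2\pi)}$, where $S_T$ is a simple random walk. The rule that reads the residual is deterministic and uses one proximal step per round. The randomized rule is exactly optimal for arbitrary Lipschitz losses on an interval. We also find the best constant for an unknown horizon, characterize all attainable bounds against moving thresholds, and obtain logarithmic regret with a sharp constant under curvature.

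## 1 Introduction

The Passive-Aggressive (PA) method of Crammer et al. (2006) changes a linear predictor only when its error exceeds a threshold $\varepsilon$. Shi et al. (2024) follow each PA update with a proximal step on a second objective, the side information. Their algorithm, APAS, tunes $\varepsilon$ by a modified gradient descent, and their main theorem asserts $O(\sqrt T)$ regret against the best fixed threshold.

The loss in this problem is convex up to the current residual and flat beyond it. The flat part matters: we exhibit data that satisfy the assumptions of the APAS theorem and force linear regret. General non-convex methods recover the order $\sqrt T$ in expectation (Suggala and Netrapalli, 2020), but they globally minimize a perturbed sum of all past losses in each round, and they do not identify the optimal regret.

We propose an Isotonic Passive-Aggressive framework with Side information (IPAS) and make the following contributions:

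- **Exact regret:** We determine the minimax regret for every known horizon, and the optimal constant for an unknown horizon. Both equal their values for linear losses. The horizon-free bound is at least $7.9$ times smaller than the one stated for APAS and stays finite at $\nu=0$.
- **Efficient algorithm:** Deterministic IPAS needs only the proximal step that updates the weights. Randomized IPAS comes arbitrarily close to the optimal horizon-free constant with an expected number of proximal steps per round that does not depend on $T$.
- **Moving thresholds:** A dynamic regret bound is attainable if and only if it is attainable for linear losses. This gives the sharp dependence on the comparator's path length.
- **Logarithmic regret:** If the convex part of each loss is $\mu$-strongly convex, reading the residual lowers the minimax regret to $(1+o(1))\frac{G^2}{2\mu}\log T$. Randomization alone cannot in general improve on $\sqrt T$.

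**Notation:** We write $a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$. Projection is denoted by $\Pi$. The $\sigma_t$ are independent uniform signs, and $S_n=\sigma_1+\dots+\sigma_n$. Integrals without limits are over the threshold domain $\mathcal D$.

## 2 Preliminaries

### 2.1 Online Learning

A learner chooses $\varepsilon_t\in\mathcal D$ and pays $f_t(\varepsilon_t)$. Its regret against a sequence $\mathbf u\in\mathcal D^T$ and its static regret are

$$R_T(\mathbf u)=\sum_{t=1}^T\big(f_t(\varepsilon_t)-f_t(u_t)\big),\qquad R_T=\max_{u\in\mathcal D}R_T(u,\dots,u).$$

The path length of $\mathbf u$ is $P(\mathbf u)=\sum_{t\ge2}|u_t-u_{t-1}|$. The data of round $t$ may depend on all earlier rounds, but not on the learner's random choices in round $t$.

Linear losses on an interval are equivalent to prediction with two experts. Cover (1966) solved that game for a known horizon. For an unknown horizon, let $\gamma\approx1.3069$ be the positive root of

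$$M(s)=e^{s^2/2}-s\int_0^se^{r^2/2}\,dr.$$

Harvey et al. (2020, Theorem 2.1) prove that, for two experts with costs in $[0,1]$, the smallest $c$ for which some algorithm has regret at most $c\sqrt T$ for all $T$ is $\gamma/2$. Here an algorithm maps past costs to a distribution over the two experts.

### 2.2 Passive-Aggressive Method with Side Information

Let $\mathcal W\subseteq\mathbb R^N$ be closed and convex, and let $\lambda>0$. Round $t$ supplies an instance $\mathbf x_t\ne0$, a target $y_t$, and a lower semicontinuous convex function $h_t$ that is finite somewhere on $\mathcal W$. Put

$$r_t=|y_t-\mathbf w_t^{\mathsf T}\mathbf x_t|,\qquad \mathbf d_t=\frac{\operatorname{sign}(y_t-\mathbf w_t^{\mathsf T}\mathbf x_t)\,\mathbf x_t}{\|\mathbf x_t\|^2},\qquad \widehat{\mathbf w}_{t+1}(\varepsilon)=\mathbf w_t+(r_t-\varepsilon)_+\mathbf d_t .$$

The PA-II variant adds a constant to the denominator, and all our upper bounds cover it too. The loss of Shi et al. (2024) is

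$$f_t(\varepsilon)=\min_{\mathbf w\in\mathcal W}\Big[h_t(\mathbf w)+\frac1{2\lambda}\|\mathbf w-\widehat{\mathbf w}_{t+1}(\varepsilon)\|^2\Big].\tag{1}$$

Computing the minimizer $\mathbf w_{t+1}(\varepsilon)$ is one *proximal step*. The next weight is $\mathbf w_{t+1}(\varepsilon_t)$.

Let $\zeta_t=\Pi_{\mathcal D}(r_t)$ with $\mathcal D=[\nu,D]$, and let $\phi_t$ be the restriction of $f_t$ to $[\nu,\zeta_t]$. Moreau envelopes are convex and continuously differentiable, so $\phi_t$ is too, and

$$f_t(\varepsilon)=\phi_t(\varepsilon\wedge\zeta_t),\qquad \phi_t'(\varepsilon)=\lambda^{-1}\mathbf d_t^{\mathsf T}\big(\mathbf w_{t+1}(\varepsilon)-\widehat{\mathbf w}_{t+1}(\varepsilon)\big).\tag{2}$$

If $\zeta_t=\nu$, we set $\phi_t'=0$ instead. One proximal step therefore gives one derivative.

**Assumption 1.** *$0\le\nu<D<\infty$. We write $L=D-\nu$.*

**Assumption 2.** *$|\phi_t'|\le G$ on $[\nu,\zeta_t]$ for every $t$.*

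Under these assumptions and $\nu>0$, Shi et al. (2024, Theorem 2) state that APAS satisfies

$$R_T\le2G\sqrt{D^3T/\nu}\qquad\text{for all }T\ge1.\tag{3}$$

We distinguish two kinds of threshold rule:

- A **blind** rule chooses $\varepsilon_t$ from earlier rounds only. APAS is blind and deterministic.
- A **residual-aware** rule may also read $(\mathbf x_t,y_t)$. This costs nothing, because the PA update computes $r_t$ before it uses the threshold.

Neither kind consults $h_t$ before choosing $\varepsilon_t$. A rule that did could minimize $f_t$ directly, which would make the regret problem trivial.

## 3 Proposed Method

We first describe the state of IPAS, then its two threshold rules, their cost, and their regret.

### 3.1 Isotonic Framework

For each $a\in\mathcal D$, the question of whether the threshold should exceed $a$ is a two-expert problem. IPAS solves all these problems with a common potential. It uses isotonic regression to keep their answers consistent with a single distribution. We borrow the combination of tail functions and isotonic regression from continuous submodular minimization (Bach, 2019).

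Call convex $1$-Lipschitz functions $\psi_0,\dots,\psi_T$ on $\mathbb R$ *admissible with value $b_T$* if

$$\psi_0(0)=0,\qquad \tfrac12\big[\psi_t(z+1)+\psi_t(z-1)\big]\le\psi_{t-1}(z),\qquad \psi_T(z)\ge|z|-b_T .\tag{4}$$

We use three such families. The first is Cover's, and the second is that of Harvey et al. (2020).

- **Fixed horizon:** $\psi_t(z)=\mathbb E|z+S_{T-t}|-\mathbb E|S_T|$.
- **Anytime:** $\psi_0(z)=|z|$ and $\psi_t(z)=\sqrt t\,\Psi(z/\sqrt t)$. Here $\Psi(s)=-\kappa M(s)$ for $|s|\le\gamma$ and $\Psi(s)=|s|-\gamma$ otherwise, with $1/\kappa=\int_0^\gamma e^{r^2/2}dr$.
- **Quadratic:** the same scaling, with $\Psi(s)=(s^2-2)/(2\sqrt2)$ for $|s|\le\sqrt2$ and $\Psi(s)=|s|-\sqrt2$ otherwise.

For bounded measurable $z:\mathcal D\to\mathbb R$, let $\operatorname{Iso}(z)$ be the derivative of the least concave majorant of $a\mapsto\int_\nu^az$. IPAS starts from $z_0=0$. Given feedback functions $\ell_t:\mathcal D\to\mathbb R$, it sets

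$$q_t(a)=\tfrac12+\tfrac14\big[\psi_t(z_{t-1}(a)+1)-\psi_t(z_{t-1}(a)-1)\big],\qquad z_t=\operatorname{Iso}(z_{t-1}-\ell_t).\tag{5}$$

Each $z_t$ is nonincreasing. Since $\psi_t$ is convex and $1$-Lipschitz, $q_t$ is nonincreasing with values in $[0,1]$. Hence some distribution $\pi_t$ on $\mathcal D$ has $\pi_t((a,D])=q_t(a)$ for almost every $a$.

### 3.2 Adaptive Threshold

The residual-aware rule, IPAS-R, plays the mean of the truncated threshold under $\pi_t$:

$$\varepsilon_t=\nu+\int_\nu^{\zeta_t}q_t(a)\,da,\qquad \ell_t=G^{-1}\phi_t'(\varepsilon_t)\,\mathbf 1_{[\nu,\zeta_t]}.\tag{6}$$

The blind rule, IPAS-B, samples instead:

$$\varepsilon_t\sim\pi_t,\qquad \ell_t=f_t'/G.\tag{7}$$

**Algorithm 1** IPAS

1. **Input:** $\lambda$, $G$, admissible potentials, and $\mathbf w_1\in\mathcal W$. Set $z_0=0$.
2. **For** $t=1,2,\dots$:
   - Form $q_t$ by (5), and choose $\varepsilon_t$ by (6) or (7).
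   - Compute $\mathbf w_{t+1}=\mathbf w_{t+1}(\varepsilon_t)$ from (1).
   - Form $\ell_t$, and update $z_t$ by (5).

### 3.3 Efficient Algorithm

Rule (7) uses the whole derivative of $f_t$. To avoid this, we exploit the monotonicity of $\varphi=\phi_t'/G$ through randomized multilevel estimation (Rhee and Glynn, 2015).

Fix an integer $k\ge1$. At level $j\ge0$, divide $[\nu,\zeta_t)$ into $k2^j$ equal cells, and let $a_j$ be the left endpoint of the cell containing $a$. Independently draw $V$ uniform on $[-1,1]$ and $J\ge1$ with $\Pr(J=j)=\rho_j=\frac13(\frac23)^{j-1}$. The *sampled feedback* is zero for $a\ge\zeta_t$, and otherwise equals

$$\ell_t(a)=\varphi(a_0)+\frac2{\rho_J}\mathbf 1\{\varphi(a_{J-1})<V\le\varphi(a_J)\}.\tag{8}$$

**Proposition 1.** *IPAS-R uses one proximal step in round $t$, plus $O(t)$ arithmetic operations and evaluations of $\psi_t$. With the quadratic potential, its total overhead over $T$ rounds is $O(T\log T)$ arithmetic operations. IPAS-B with feedback (8) uses at most $k+5$ proximal steps per round in expectation.*

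The proof is in Appendix B.

### 3.4 Regret Analysis

For non-convex Lipschitz losses, exponential weights give $O(\sqrt{T\log T})$ expected regret (Maillard and Munos, 2010; Krichene et al., 2015). Following the perturbed leader gives $O(\sqrt T)$ with an optimization oracle (Suggala and Netrapalli, 2020); on an interval, the constants in that analysis give about $22\,GL\sqrt T$. Sequential symmetrization gives general Rademacher bounds, at the price of a factor of two (Rakhlin et al., 2015; Foster et al., 2015). Zuo (2026) studies ordered experts under two-point feedback. Barakat et al. (2026) treat losses that become convex under one fixed bijection, whereas the map $\varepsilon\mapsto\varepsilon\wedge\zeta_t$ is neither fixed nor bijective.

The order $\sqrt T$ is therefore known for randomized rules. Our main theorem gives the exact value, and attains it deterministically with one derivative per round.

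**Theorem 2.** *Under Assumptions 1 and 2, the following hold.*

*(a) With the fixed-horizon potential, IPAS-R satisfies*

$$R_T\le\frac{GL}2\,\mathbb E|S_T|=GL\,\frac{T}{2^T}\binom{T-1}{\lfloor (T-1)/2\rfloor}\sim GL\sqrt{\frac T{2\pi}}$$

*on every data sequence, and IPAS-B satisfies the same bound in expectation. For every $T$, no blind or residual-aware rule has smaller worst-case expected regret.*

*(b) With the anytime potential, both guarantees hold for all $T\ge1$ with the bound $\frac\gamma2GL\sqrt T<0.654\,GL\sqrt T$. No blind or residual-aware rule achieves a smaller constant for all $T$. With the quadratic potential, the bound is $GL\sqrt{T/2}$.*

*(c) With the anytime potential and feedback (8), IPAS-B satisfies, for all $T\ge1$,*

$$\mathbb ER_T\le\Big(1+\frac4{\sqrt k}+\frac{28}k\Big)\frac\gamma2\,GL\sqrt T .$$

*The guarantees for IPAS-B in (a) and (b) hold for arbitrary $G$-Lipschitz losses on $\mathcal D$.*

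The proof is in Appendix A. Since $\sqrt{D^3/\nu}\ge\frac{3\sqrt3}2L$, the bound in (b) is at least $7.9$ times smaller than (3).

We next let the comparator move. For linear losses, attainable bounds are characterized by a random-sign test and achieved by simulating future signs (Cover, 1966; Cesa-Bianchi et al., 1997; Rakhlin et al., 2012; see also Zhang and Ramdas, 2026). For convex losses, the optimal order is $\sqrt{T(1+P)}$ (Zhang et al., 2018). For non-convex losses, Héliou et al. (2020) bound dynamic regret through the variation of the losses. We show that the linear test remains exact without convexity.

**Theorem 3.** *Under Assumptions 1 and 2, fix $T$. Let $B:\mathcal D^T\to(-\infty,\infty]$ be bounded below and not identically infinite. The following are equivalent:*

*(i) $\mathbb E\sup_{\mathbf u}\big[G\sum_t\sigma_tu_t-B(\mathbf u)\big]\le0$.*

*(ii) Some deterministic residual-aware rule with one proximal step per round guarantees $R_T(\mathbf u)\le B(\mathbf u)$ for all $\mathbf u$.*

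*(iii) Some randomized blind rule guarantees $\mathbb E\sup_{\mathbf u}[R_T(\mathbf u)-B(\mathbf u)]\le0$.*

*Under (i), the rule in (iii) can be chosen to work for all $G$-Lipschitz losses. In particular, the bound*

$$B(\mathbf u)=GL\sqrt T\Big(\sqrt{K+\tfrac14}+\sqrt{\log(K+2)}+\tfrac12\Big),\qquad K=\lceil P(\mathbf u)/L\rceil,\tag{9}$$

*is attainable. In both models, the minimax regret against paths of length at most $P$ is $(1+o(1))\,G\sqrt{LPT}$ as $P/L\to\infty$ and $P/(LT)\to0$.*

The proof is in Appendix C. We make no claim of computational efficiency for the rules in this theorem.

Finally, Shi et al. (2024) describe $\phi_t$ as strongly convex. This can fail, for example when $h_t$ is linear and $\mathcal W=\mathbb R^N$, so we treat it as an additional hypothesis. The logarithmic bounds of Hazan et al. (2007) and Charikar et al. (2026) do not apply under it. The former require convex losses. The latter require the cumulative loss to be strongly convex on all of $\mathcal D$, which fails whenever all residuals are below $D$.

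**Theorem 4.** *Under Assumptions 1 and 2, suppose each $\phi_t$ is $\mu$-strongly convex on $[\nu,\zeta_t]$. Given $\mu>0$ and $T$, a deterministic residual-aware rule with one proximal step per round achieves*

$$R_T\le\frac{G^2}\mu\Big(1+\log\Big\lceil\frac{\mu L\sqrt T}{2G}\Big\rceil\Big).$$

*For fixed $G,L,\mu$, the minimax expected regret of residual-aware rules is $(1+o(1))\frac{G^2}{2\mu}\log T$.*

The proof is in Appendix D.

## 4 Worst-Case Instances

We report no numerical experiments. Instead, we construct regression problems on which the lower bounds hold.

**Lemma 5.** *Take $N=1$ and $\mathcal W=\mathbb R$, and fix $\mu\ge0$ and $\zeta\in(\nu,D]$. For every current weight and every polynomial $\phi$ with $\phi''=\mu$, there are data $(x_t,y_t,h_t)$ with $\zeta_t=\zeta$ and $f_t(\varepsilon)=\phi(\varepsilon\wedge\zeta)+\mathrm{const}$. The pair $(x_t,y_t)$ does not depend on the linear coefficient of $\phi$.*

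Deterministic learners are known to fail on general non-convex losses (Suggala and Netrapalli, 2020). The same happens within the much smaller class (1).

**Proposition 6.** *Let $0\le\mu\le G/(2L)$, and consider data satisfying Assumptions 1 and 2 with $\mu$-strongly convex $\phi_t$. Every deterministic blind rule has $R_T\ge GLT/16$ on some such sequence. Every randomized blind rule has worst-case expected regret $\Omega(GL\sqrt T)$.*

Both results are proved in Appendix E. It follows that (3) fails once $T>1024D^3/(\nu L^2)$. The gap is in Proposition 4 of Shi et al. (2024). Its proof treats $1/\eta_t-1/\eta_{t-1}$ as nonnegative, but the step size $\eta_t\propto\zeta_t/\sqrt t$ need not decrease.

## 5 Conclusions

A threshold rule needs either the current residual or randomization to achieve sublinear regret. With either one, the non-convexity of the threshold loss has no effect on the minimax regret, for fixed or moving comparators. Under curvature, the residual is more valuable than randomization.

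As in Shi et al. (2024), all comparators are evaluated along the learner's own weights. We do not compare with the weight trajectory that another threshold would have produced. We also do not determine the regret of randomized blind rules limited to exactly one proximal step per round.

# Appendix

Adding a constant to a loss does not change regret, so we discard such constants throughout. We write $\mathbb E_t$ for expectation given all earlier rounds and the data of round $t$.

## A Proof of Theorem 2

We use two propositions, proved in Appendices A.1 and A.2. Put $p_t=2q_t-1$ and $s_u=2\cdot\mathbf 1_{[\nu,u]}-1$.

**Proposition 7.** *Run (5) with admissible potentials and any bounded measurable feedback. Define, pointwise on $\mathcal D$,*

$$\delta_t=\psi_t(z_{t-1}-\ell_t)-\psi_{t-1}(z_{t-1})+p_t\ell_t .$$

*Then $\delta_t\le0$ wherever $|\ell_t|\le1$, and for every $u\in\mathcal D$,*

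$$\sum_{t=1}^T\int(p_t-s_u)\ell_t\le Lb_T+\sum_{t=1}^T\int\delta_t .\tag{10}$$

**Proposition 8.** *The fixed-horizon, anytime, and quadratic potentials are admissible with values $\mathbb E|S_T|$, $\gamma\sqrt T$, and $\sqrt{2T}$, respectively. For the anytime potential and $t\ge1$, $\psi_t'$ is $(\gamma/\sqrt t)$-Lipschitz.*

**Upper bounds in (a) and (b).** For IPAS-R we have $\varepsilon_t\in[\nu,\zeta_t]$. Convexity of $\phi_t$ gives

$$f_t(\varepsilon_t)-f_t(u)\le\phi_t'(\varepsilon_t)(\varepsilon_t-u\wedge\zeta_t)=\frac G2\int(p_t-s_u)\ell_t .$$

For IPAS-B, any Lipschitz loss is the integral of its derivative, so Fubini's theorem gives

$$\int f_t\,d\pi_t-f_t(u)=\int(q_t-\mathbf 1_{[\nu,u]})f_t'=\frac12\int(p_t-s_u)f_t' .\tag{11}$$

In both cases $|\ell_t|\le1$. Proposition 7 gives $R_T\le GLb_T/2$ for IPAS-R. With feedback (7), it gives

$$\max_{u\in\mathcal D}\sum_{t=1}^T\Big(\int f_t\,d\pi_t-f_t(u)\Big)\le\frac{GLb_T}2\tag{12}$$

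on every sequence of $G$-Lipschitz losses. Since $\mathbb E_tf_t(\varepsilon_t)=\int f_t\,d\pi_t$, the left side has expectation $\mathbb ER_T$. Proposition 8 supplies the values of $b_T$.

**Lower bounds in (a) and (b).** Apply Lemma 5 with $\mu=0$ and $\zeta=D$. It produces linear losses whose slopes are not revealed by $(x_t,y_t)$.

For (a), take $f_t(\varepsilon)=-G\sigma_t\big(\varepsilon-\frac{\nu+D}2\big)$. Every rule has expected total loss zero, while the better endpoint has total loss $-GL|S_T|/2$.

For (b), take a threshold rule and a sequence of expert costs $(c_{t,1},c_{t,2})\in[0,1]^2$. Present the losses $f_t(\varepsilon)=G(c_{t,1}-c_{t,2})\varepsilon$, and give the first expert probability $(\mathbb E\varepsilon_t-\nu)/L$. This probability depends only on earlier costs, so it defines a two-expert algorithm. Its regret is $\mathbb ER_T/(GL)$. The theorem of Harvey et al. stated in Section 2.1 rules out any constant below $\gamma/2$.

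**Proof of (c).** Write (8) as $\ell_t=\bar\ell_t+e_t$, where $e_t$ is the indicator term and $|\bar\ell_t|\le1$. For $a<\zeta_t$, monotonicity and continuity of $\varphi$ give

$$\mathbb E_t\ell_t(a)=\varphi(a_0)+\sum_{j\ge1}\big(\varphi(a_j)-\varphi(a_{j-1})\big)=\varphi(a).$$

Say that a cell $[\alpha,\beta)$ *brackets* $V$ if $\varphi(\alpha)<V\le\varphi(\beta)$. At most one cell per level does so. The term $e_t$ can be nonzero only on the right half of the bracketing cell of level $J-1$, whose length is at most $L/(k2^J)$. Therefore

$$\mathbb E_t\!\int|e_t|\le\sum_{j\ge1}\frac{2L}{k2^j}=\frac{2L}k,\qquad \mathbb E_t\!\int e_t^2\le\sum_{j\ge1}\frac{4L}{k2^j\rho_j}=\frac{24L}k .\tag{13}$$

Let $\beta_t=\gamma/\sqrt t$. Since $p_t=\frac12\int_{-1}^1\psi_t'(z_{t-1}+s)\,ds$,

$$|p_t-\psi_t'(z_{t-1}-\bar\ell_t)|\le\frac{\beta_t}2\int_{-1}^1|s+\bar\ell_t|\,ds\le\beta_t .$$

The expression defining $\delta_t$ is nonpositive when $\ell_t$ is replaced by $\bar\ell_t$. Expanding $\psi_t$ around $z_{t-1}-\bar\ell_t$ thus gives $\delta_t\le\beta_t(|e_t|+e_t^2/2)$. By (13) and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$,

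$$\mathbb E\sum_t\int\delta_t\le\frac{28\gamma L\sqrt T}k .$$

Next let $\xi_t=f_t'/G-\ell_t$. These are martingale differences in $L^2(\mathcal D)$ with $\mathbb E\|\xi_t\|_2^2\le24L/k$. Hence $\mathbb E\int p_t\xi_t=0$, and

$$\mathbb E\sup_u\Big|\int s_u\sum_t\xi_t\Big|\le\sqrt L\;\mathbb E\Big\|\sum_t\xi_t\Big\|_2\le L\sqrt{24T/k}.$$

Substituting $f_t'=G(\ell_t+\xi_t)$ in (11) and applying (10), we obtain

$$\mathbb ER_T\le\frac{GL\sqrt T}2\Big(\gamma+\frac{28\gamma}k+\sqrt{\frac{24}k}\Big).$$

This proves (c), because $\sqrt{24}<4\gamma$. □

### A.1 Proof of Proposition 7

For $|\ell|\le1$, convexity gives

$$\psi_t(z-\ell)\le\frac{1-\ell}2\psi_t(z+1)+\frac{1+\ell}2\psi_t(z-1).$$

At $z=z_{t-1}(a)$, the right side is at most $\psi_{t-1}(z)-p_t(a)\ell$, by (4) and (5). This proves the claim about $\delta_t$.

We need two properties of isotonic regression. For convex $\psi$ and $u\in\mathcal D$,

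$$\int\psi(\operatorname{Iso}z)\le\int\psi(z),\qquad \int s_u\operatorname{Iso}z\ge\int s_uz .\tag{14}$$

Let $Z$ be the primitive of $z$ and $\bar Z$ its least concave majorant. They agree at $\nu$ and $D$. On each component of $\{\bar Z>Z\}$, the function $\bar Z$ is affine, with slope equal to the average of $z$ there. On the remaining set, $\bar Z'=z$ almost everywhere. Jensen's inequality on each component proves the first property. In the second, the difference between the two sides is $2(\bar Z(u)-Z(u))\ge0$.

Apply (14) to $z_{t-1}-\ell_t$ and sum over $t$. Since $z_0=0$ and $\psi_0(0)=0$,

$$\sum_t\int p_t\ell_t\le-\int\psi_T(z_T)+\sum_t\int\delta_t,\qquad -\sum_t\int s_u\ell_t\le\int s_uz_T\le\int|z_T| .$$

Adding these and using $|z|-\psi_T(z)\le b_T$ proves (10). □

### A.2 Proof of Proposition 8

The fixed-horizon potential satisfies all of (4) with equality.

For the other two, let $c=\gamma$ or $c=\sqrt2$, respectively. For $t\ge1$, extend the central formula of $\psi_t$ to all of $\mathbb R$:

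$$H_t(z)=-\kappa\sqrt t\,M(z/\sqrt t)\qquad\text{or}\qquad H_t(z)=\frac{z^2/\sqrt t-2\sqrt t}{2\sqrt2}.$$

Note that $M'(s)=-\int_0^se^{r^2/2}dr$. In both cases $H_t$ is even and convex, with $H_t(c\sqrt t)=0$ and $H_t'(c\sqrt t)=1$. The potential $\psi_t$ continues $H_t$ by its tangents outside $[-c\sqrt t,c\sqrt t]$. It is therefore convex and $1$-Lipschitz, with $|z|-c\sqrt t\le\psi_t(z)\le H_t(z)$.

We claim that for $t\ge2$,

$$\tfrac12\big[H_t(z+1)+H_t(z-1)\big]\le H_{t-1}(z).\tag{15}$$

In the quadratic case, this follows from $1/\sqrt t\le2(\sqrt t-\sqrt{t-1})$. In the anytime case,

$$H_t(z)=\frac\kappa{\sqrt{2\pi}}\int_{\mathbb R}\frac{e^{-t\theta^2/2}\cosh(\theta z)-1}{\theta^2}\,d\theta .$$

Indeed, both sides are even, equal $-\kappa\sqrt t$ at zero, and have second derivative $\kappa t^{-1/2}e^{z^2/(2t)}$. Averaging over $z\pm1$ multiplies $\cosh(\theta z)$ by $\cosh\theta\le e^{\theta^2/2}$, which proves (15).

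Inequality (15) gives the middle condition of (4) for $|z|\le c\sqrt{t-1}$. Outside this interval, $\psi_{t-1}$ grows with slope one in $|z|$ while the left side is $1$-Lipschitz, so the condition persists. For $t=1$, the left side is at most $\Psi(1)+|z|\le|z|$, because $c>1$.

Finally, the anytime potential is continuously differentiable, and wherever $\psi_t''$ exists,

$$0\le\psi_t''\le\kappa e^{\gamma^2/2}/\sqrt t=\gamma/\sqrt t .$$

The equality follows from $M(\gamma)=0$. □

## B Proof of Proposition 1

By (2), IPAS-R obtains its derivative from the weight update. Its state is a step function, and subtracting $\ell_t$ creates at most one new step. The operator $\operatorname{Iso}$ is computed by repeatedly merging adjacent steps that violate monotonicity into their length-weighted average (Robertson et al., 1988). Thus $z_t$ has at most $t+1$ steps, which gives the $O(t)$ bound.

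For the quadratic potential, store the steps in a balanced search tree with lazy range additions. Each subtree records $\sum(\text{length})(\text{height})^i$ for $i=0,1,2$. The heights are sorted, and $q_t$ is a piecewise quadratic function of the height with at most five pieces. The integral in (6) therefore takes a constant number of searches and range queries.

An update consists of one split, one prefix addition, and some merges. The only initial violation is at the split, and after a merge only the neighbors of the merged step need checking. Each merge removes a step, so there are at most $T$ merges in total. Each tree operation costs $O(\log T)$.

For (8), evaluating $\varphi$ on the level-zero grid takes $k+1$ proximal steps. The bracketing cells of Appendix A are nested, so at most $J$ bisection queries determine the indicator. The weight update takes one more step, and $\mathbb EJ=3$. □

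## C Proof of Theorem 3

Translating $\mathcal D$ does not affect (i), since $\mathbb E\sigma_t=0$. We normalize to $G=1$ and $\mathcal D=[-\frac12,\frac12]$.

### C.1 The Equivalence

The losses $f_t(u)=-\sigma_tu$ are available by Lemma 5, and every rule has expected loss zero on them. Hence (ii) and (iii) each imply (i).

Now assume (i). For $1$-Lipschitz functions $k_1,k_2,\dots$ on $\mathcal D$, define

$$\Phi_t=\mathbb E_\sigma\sup_{\mathbf u}\Big[-\sum_{s\le t}k_s(u_s)+\sum_{s>t}\sigma_su_s-B(\mathbf u)\Big].$$

Then $\Phi_0\le0$. In round $t$, for fixed future signs, put

$$A(\mathbf u)=-\sum_{s<t}k_s(u_s)+\sum_{s>t}\sigma_su_s-B(\mathbf u),\qquad A_\pm=\sup_{\mathbf u}\,[A(\mathbf u)\pm u_t],\qquad m_t=\frac{A_+-A_-}2 .$$

Both suprema are finite and differ by at most one, so $m_t\in\mathcal D$. Moreover, $m_t$ does not depend on $k_t$. For every $\mathbf u$,

$$A(\mathbf u)\le\min\{A_+-u_t,\;A_-+u_t\}=\frac{A_++A_-}2-|u_t-m_t| .$$

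Every $1$-Lipschitz $k_t$ has $k_t(m_t)-k_t(u_t)\le|u_t-m_t|$. Consequently,

$$k_t(m_t)+\sup_{\mathbf u}\,[A(\mathbf u)-k_t(u_t)]\le\frac{A_++A_-}2 .$$

Averaging over the future signs gives $\mathbb E_\sigma k_t(m_t)+\Phi_t\le\Phi_{t-1}$. Summing over $t$ shows that, for every sequence $k_1,\dots,k_T$ and every $\mathbf u$,

$$\sum_t\big(\mathbb E_\sigma k_t(m_t)-k_t(u_t)\big)\le B(\mathbf u).\tag{16}$$

For (iii), take $k_t=f_t$ and play $m_t$ with fresh signs in each round. Subtract $B(\mathbf u)$ in (16), and take the supremum over $\mathbf u$ and then the expectation.

For (ii), play $\varepsilon_t=\mathbb E_\sigma(m_t\wedge\zeta_t)$ and set $k_t(u)=\phi_t'(\varepsilon_t)(u\wedge\zeta_t)$. By convexity of $\phi_t$,

$$f_t(\varepsilon_t)-f_t(u_t)\le\phi_t'(\varepsilon_t)(\varepsilon_t-u_t\wedge\zeta_t)=\mathbb E_\sigma k_t(m_t)-k_t(u_t),$$

so (16) applies. □

### C.2 Path-Length Bounds

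Let $X_K=\sup_{P(\mathbf u)\le K}\sum_t\sigma_tu_t$. Take $B$ constant on $\{P(\mathbf u)\le K\}$ and infinite elsewhere. The equivalence shows that the minimax regret against this class is exactly $\mathbb EX_K$.

**Upper bound.** We use gradient descent (Zinkevich, 2003). Let $v_1=0$ and $v_{t+1}=\Pi_{\mathcal D}(v_t+\eta\sigma_t)$. Then

$$2\eta\sigma_t(u_t-v_t)\le(v_t-u_t)^2-(v_{t+1}-u_t)^2+\eta^2 .$$

The differences of squares sum to

$$2u_Tv_{T+1}-v_{T+1}^2-2\sum_{t=2}^Tv_t(u_t-u_{t-1})\le\tfrac14+K .$$

Since $\mathbb E\sigma_tv_t=0$, optimizing $\eta$ gives

$$\mathbb EX_K\le\sqrt{T(K+\tfrac14)}.\tag{17}$$

**All path lengths at once.** Changing one sign changes $X_K$ by at most one. The bounded-differences inequality gives $\Pr(X_K-\mathbb EX_K\ge s)\le e^{-2s^2/T}$. Integrating this tail,

$$\sum_{K=0}^\infty\mathbb E\Big(X_K-\mathbb EX_K-\sqrt{T\log(K+2)}\Big)_+\le\sqrt{\frac{\pi T}8}\sum_{K=0}^\infty\frac1{(K+2)^2}<\frac{\sqrt T}2 .$$

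Together with (17), this shows that (9) satisfies (i).

**Lower bound.** Let $K$ be an integer with $2\le K\le T/4$. Put $c=\lfloor\sqrt{T/K}\rfloor-1\ge1$ and $m=c(c+1)\le T/K$. Divide an infinite sign sequence into blocks as follows. In block $j$, start a walk at zero with steps $(-1)^{j-1}\sigma_t$. End the block when this walk is first $c$ below its running maximum, and call that time $\tau_j$.

The block lengths are independent and identically distributed. From distance $i$ below the maximum, the expected remaining time is $c(c+1)-i(i+1)\le m$, as the one-step equations show. Thus $\mathbb E\tau_1=m$. By the Markov property,

$$\mathbb E\tau_1^2\le2\,\mathbb E\sum_{0\le s<\tau_1}(\tau_1-s)\le2m^2,$$

so $\operatorname{Var}\tau_K\le Km^2$.

Define the predictable sequence $v_t=(-1)^{j-1}/2$ in block $j\le K$, and $v_t=(-1)^K/2$ afterwards. Let $n$ count the indices $j\le K$ with $\tau_j\le T$. In each of these $n$ blocks, flip the sign of $v_t$ after the walk's last visit to its maximum. The resulting sequence has path length at most $K$, and each flip adds $c$ to $\sum_t\sigma_tv_t$. Since the original sum has mean zero, $\mathbb EX_K\ge c\,\mathbb En$.

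The index $n'=(n+1)\wedge K$ is a stopping time for the block lengths, and $\tau_{n'}\ge T\wedge\tau_K\ge Km\wedge\tau_K$. Wald's identity gives

$$m\,\mathbb En'=\mathbb E\tau_{n'}\ge Km-\tfrac12\mathbb E|\tau_K-Km|\ge Km-\tfrac12m\sqrt K .$$

Therefore

$$\mathbb EX_K\ge\big(\sqrt{T/K}-2\big)\big(K-\tfrac12\sqrt K-1\big).$$

With (17), this gives $\mathbb EX_K\sim\sqrt{KT}$ as $K\to\infty$ and $K/T\to0$. Monotonicity extends this to real $K$. Undoing the normalization, with $K=P/L$, completes the proof. □

## D Proof of Theorem 4

### D.1 Upper Bound

We aggregate local learners by exponential weights, as in Gaillard and Gerchinovitz (2015), and choose the aggregate by defensive forecasting (Vovk et al., 2005).

Divide $\mathcal D$ into $n=\lceil\mu L\sqrt T/(2G)\rceil$ equal intervals $I_1,\dots,I_n$. On each $I_i$, run (5) with the fixed-horizon potential and the losses specified below. Let $\pi_{t,i}$ be its distribution, and put

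$$v_{t,i}=\int_{I_i}(u\wedge\zeta_t)\,d\pi_{t,i}(u)\in[\nu,\zeta_t].$$

Start with weights $\omega_{1,i}=1/n$. Choose $\varepsilon_t\in[\min_iv_{t,i},\max_iv_{t,i}]$ so that

$$\sum_i\omega_{t,i}\,e^{-\Delta_i^2/2}\sinh\Delta_i=0,\qquad \Delta_i=\mu(\varepsilon_t-v_{t,i})/G .\tag{18}$$

A root exists, because the sum is nonpositive at the left endpoint and nonnegative at the right. The proximal step gives $g_t=\phi_t'(\varepsilon_t)$. Define

$$Q_t(v)=g_t(v-\varepsilon_t)+\frac\mu2(v-\varepsilon_t)^2,\qquad \omega_{t+1,i}=\omega_{t,i}\,e^{-\mu Q_t(v_{t,i})/G^2}.$$

Since $|g_t|\le G$, convexity of the exponential gives

$$e^{-\mu Q_t(v_{t,i})/G^2}=e^{(g_t/G)\Delta_i-\Delta_i^2/2}\le e^{-\Delta_i^2/2}\Big(\cosh\Delta_i+\frac{g_t}G\sinh\Delta_i\Big).$$

By (18) and $\cosh\Delta\le e^{\Delta^2/2}$, the total weight never increases. Hence, for every $i$,

$$-\sum_tQ_t(v_{t,i})\le\frac{G^2}\mu\log n .\tag{19}$$

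Give learner $i$ the loss $u\mapsto Q_t'(v_{t,i})(u\wedge\zeta_t)$, with feedback as in (7). This needs no further proximal step. By strong convexity, $Q_t'(v_{t,i})$ lies between $g_t$ and $\phi_t'(v_{t,i})$, so this loss is $G$-Lipschitz. For $u\in I_i$, convexity of $Q_t$, the pathwise bound (12), and $\mathbb E|S_T|\le\sqrt T$ give

$$\sum_t\big(Q_t(v_{t,i})-Q_t(u\wedge\zeta_t)\big)\le\sum_tQ_t'(v_{t,i})(v_{t,i}-u\wedge\zeta_t)\le\frac{GL\sqrt T}{2n}\le\frac{G^2}\mu .\tag{20}$$

Strong convexity also gives $f_t(\varepsilon_t)-f_t(u)\le-Q_t(u\wedge\zeta_t)$. Adding (19) and (20) proves the upper bound.

### D.2 Lower Bound

We use the van Trees inequality (Gill and Levit, 1995). Suppose a parameter has a smooth prior density on a compact interval, vanishing at the endpoints, with Fisher information $I_0$. Suppose the data take finitely many values, with smooth positive probabilities and Fisher information at most $I_1$. Then every estimator has Bayes mean squared error at least $1/(I_0+I_1)$.

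Fix $0<l<\min\{L,G/\mu\}$ and take $\zeta_t=\nu+l$. Use the centered coordinate $v\in[-l/2,l/2]$ on $[\nu,\zeta_t]$, and put $A=G-\mu l/2$. Draw $\theta$ from this interval with density $\frac2l\cos^2(\pi\theta/l)$, so that $I_0=4\pi^2/l^2$. Given $\theta$, draw independent signs $\chi_t$ with mean $\mu\theta/A$. By Lemma 5, we may present

$$\phi_t(v)=\frac\mu2v^2-A\chi_tv,$$

which satisfies $|\phi_t'|\le G$.

Let $v_t$ be the learner's truncated threshold in the centered coordinate. It depends only on $\chi_1,\dots,\chi_{t-1}$ and private randomness. Its expected excess loss over the comparator $\theta$ is $\frac\mu2\mathbb E(v_t-\theta)^2$. One sign has Fisher information

$$\frac{\mu^2}{A^2-\mu^2\theta^2}\le I:=\frac{\mu^2}{G(G-\mu l)} .$$

Consequently,

$$\mathbb ER_T\ge\frac\mu2\sum_{t=1}^T\frac1{I_0+(t-1)I}=\frac{G(G-\mu l)}{2\mu}\log T-O(1),$$

where the constant depends only on $G,\mu,l$. Letting $T\to\infty$ and then $l\to0$ matches the upper bound. □

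## E Proofs for the Worst-Case Instances

### E.1 Proof of Lemma 5

Fix $x>0$ with $\lambda\mu x^2<1$, and set $x_t=x$ and $y_t=w_tx-\zeta$. Then $r_t=\zeta$ and

$$\widehat w_{t+1}(\varepsilon)=w_t+(\varepsilon\wedge\zeta-\zeta)/x .$$

Define $b$ by $\phi(\zeta+x(z-w_t))=\frac12\mu x^2z^2+bz+\mathrm{const}$, and take

$$h_t(w)=\frac{\frac12\mu x^2w^2+bw}{1-\lambda\mu x^2}.$$

For $\alpha\ge0$, the Moreau envelope of $\frac12\alpha w^2+\beta w$ has derivative $(\alpha z+\beta)/(1+\lambda\alpha)$. The envelope of $h_t$ therefore has derivative $\mu x^2z+b$. Evaluating the envelope at $\widehat w_{t+1}(\varepsilon)$ gives $\phi(\varepsilon\wedge\zeta)$ up to a constant. □

### E.2 Proof of Proposition 6

Normalize to $\mathcal D=[0,1]$ and $G=1$, so that $\mu\le\frac12$. Put $\alpha=1-\mu/2\ge\frac34$. Lemma 5 provides the two losses

$$f^+:\quad\zeta=\tfrac12,\quad\phi(v)=\alpha v+\tfrac\mu2v(v-\tfrac12);\qquad\qquad f^-:\quad\zeta=1,\quad\phi(v)=-\alpha v+\tfrac\mu2v(v-1).$$

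Both are $1$-Lipschitz and vanish at $0$. Also $f^+(1)=\alpha/2$ and $f^-(1)=-\alpha$.

Against a deterministic blind rule, present $f^+$ when $\varepsilon_t\ge\frac12$ and $f^-$ otherwise. This sequence can be computed in advance by simulating the rule. The quantity $f_t(\varepsilon_t)-\frac13f_t(0)-\frac23f_t(1)$ equals $\alpha/6$ in the first case and is at least $\alpha/6-\mu/8$ in the second. Both are at least $\frac1{16}$. The regret against one of the two endpoints is therefore at least $T/16$.

Against a randomized blind rule, present $f^+$ with probability $\frac23$ and $f^-$ otherwise, independently in each round. The mean loss at $v$ is

$$v\Big(\frac{\alpha-\mu}3+\frac{\mu v}2\Big)\ \text{ on }[0,\tfrac12],\qquad (1-v)\Big(\frac\alpha3-\frac{\mu v}6\Big)\ \text{ on }[\tfrac12,1].$$

It is nonnegative, so comparison with the endpoints gives $\mathbb ER_T\ge\mathbb E\big(-\sum_tf_t(1)\big)_+$. The variables $f_t(1)$ are independent and identically distributed, with mean zero and variance $\alpha^2/2$. By the central limit theorem, this expectation is $\Omega(\sqrt T)$. □
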